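# THE EXACT WORST-CASE ERROR OF THE ENTROPIC APPROXIMATION OF SECOND ORDER DOMINANCE CONSTRAINTS WITH A BOUNDED BENCHMARK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order dominance constraint consists of one inequality for each threshold. Liu, Sun and Xu replace these by a single entropic inequality with parameter $\gamma$, weighting the thresholds by the distribution of the benchmark. In this paper, we determine how accurate this approximation is, and how accurate any other weighting can make it, for benchmarks with values in an interval of length $D$. Over all such benchmarks and all integrable outcomes, the largest error in the constraint function is exactly $\gamma^{-1}\log(1+\gamma D/4)$. If the weighting is optimized for each benchmark, it is exactly $\gamma^{-1}\log C(\gamma D)$, where $C(A)=\sqrt{A/2\pi}+O(1)$ is the capacity of an interval for a Gaussian kernel. Both formulae hold for every $\gamma>0$. For each fixed bounded benchmark with a nonzero absolutely continuous part, we find the least worst-case error, and the least worst-case violation of dominance, up to $o(1/\gamma)$. We also give explicit, nearly minimax weights for the sample average approximation.

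*2020 Mathematics Subject Classification.* Primary: 90C15, 90C34.

*Key words and phrases.* Second order dominance, entropic approximation, lower bound, minimax error, sample average approximation.

## 1. Introduction

Dominance constraints, introduced into stochastic programming by Dentcheva and Ruszczyński [2], require a decision to be at least as good as a benchmark for every risk averse decision maker. For an integrable random variable $Z$, let $F_1(Z,t):=\mathrm{Prob}\{Z\le t\}$ and $F_2(Z,t):=\mathbb E[(t-Z)_+]$. Given a benchmark $Y$ and an outcome $G$, put
$$
h_G(t):=F_2(G,t)-F_2(Y,t),\qquad \theta(G):=\sup_{t\in\mathbb R}h_G(t).
$$
Then $G$ dominates $Y$ in the second order if and only if $\theta(G)\le0$, and the problem of interest is
$$
\min_{x\in X}\ \mathbb E[f(x,\xi)]\quad\text{s.t.}\quad\theta(G(x,\xi))\le0. \tag{1}
$$

Liu, Sun and Xu [7] show that only thresholds in the support of $Y$ matter. For compact support, they approximate the constraint by
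$$
e_{\gamma,\mu}(G):=\frac1\gamma\log\int e^{\gamma h_G(t)}\mu(dt)\le0, \tag{2}
$$
where the *reference measure* $\mu$ is the distribution $P_0$ of $Y$. Their quantitative stability results are expressed through the gap $\theta-e_{\gamma,P_0}$, which they show to vanish as $\gamma\to\infty$ under a tail condition.

We ask how large this gap can be, and how small another reference measure can make it. For a probability measure $\mu$ on $\mathbb R$, define
$$
\Delta_\gamma(Y,\mu):=\sup_G\,[\theta(G)-e_{\gamma,\mu}(G)],\qquad
V_\gamma(Y,\mu):=\sup_G\{\theta(G):e_{\gamma,\mu}(G)\le0\},
$$
where $G$ ranges over all integrable outcomes. The first quantity is the worst-case error in the constraint function. The second is the largest violation of dominance that (2) accepts, and $0\le V_\gamma\le\Delta_\gamma$. Let $\Delta^*_\gamma(Y)$ and $V^*_\gamma(Y)$ be their infima over $\mu$. For benchmarks with values in an interval of length $D$, we prove the following.

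* For the scheme of [7] and every $\gamma>0$,
$$
\max_Y\Delta_\gamma(Y,P_0)=\max_YV_\gamma(Y,P_0)=\frac1\gamma\log\Big(1+\frac{\gamma D}4\Big).
$$
* For the best reference measure and every $\gamma>0$,
$$
\max_Y\Delta^*_\gamma(Y)=\frac1\gamma\log C(\gamma D),
$$
where $C$ is the capacity defined in (9). Thus reweighting can halve the leading term $\gamma^{-1}\log\gamma$ of the worst-case error, and can do no more.
* If $Y$ is fixed and its absolutely continuous part has a nonzero density $g$, then $\Delta_\gamma^*(Y)$ and $V^*_\gamma(Y)$ both equal
$$
\frac1{2\gamma}\log\frac\gamma{2\pi}+\frac1\gamma\log\int\sqrt{g(t)}\,dt+o(1/\gamma). \tag{3}
$$

The earlier estimates known to us need a lower bound on the reference mass of nearly maximizing indices. This is the case for the entropic bound of Liu and Xu [8] used in [7], and for the CVaR bounds of Anderson, Xu and Zhang [1]. A polynomial lower bound on the mass of balls gives the order $\gamma^{-1}\log\gamma$, with constants depending on the measure; see Le [4] for a recent instance. The Lebesgue reference measure is used by Lin, Xu and Ye [6]. For a maximum of $N$ unrelated numbers the error is $\gamma^{-1}\log N$, which Samakhoana and Grimmer [13] show to be nearly optimal among all smoothings. Our bounds use the structure of the dominance constraint, and involve neither a mass condition nor the number of scenarios. Our lower bounds concern all approximations of the form (2), rather than all smoothings.

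Several ideas come from other fields. Expansion (3) has the form of the minimax regret of a smooth exponential family, with $\sqrt g$ as the Jeffreys prior; see Rissanen [12] and Takeuchi and Barron [15]. A similar square root integral governs polygonal approximation of convex curves [9]. Here no smoothness is assumed. The exact formula for $\max_Y\Delta_\gamma^*(Y)$, which we believe to be new, combines Minty's parametrization of a monotone graph [10] with Shtarkov's maximized likelihood measure [14]. The quantity $C$ is a maximum diversity in the sense of Leinster and Meckes [5], whose theorem for symmetric kernels suggested the symmetrization in Lemma 3.4.

Section 2 turns the error into the value of a game. Section 3 proves the three results above. Section 4 treats the sample average approximation, and Section 5 gives examples, including consequences for the optimal value.

Throughout, $Y$ takes values in $[a,b]$ with $D:=b-a>0$. Its distribution is $P_0$, its closed support is $T$, and we abbreviate $F:=F_1(Y,\cdot)$ and $\Phi:=F_2(Y,\cdot)$. We write $\mathcal P(S)$ for the probability measures on $S$, $\delta_t$ for a Dirac measure, and $|I|$ for the length of an interval $I$.

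## 2. Reformulation

We first show that a reference measure may be moved onto $T$ without loss. The argument is that of [7, Proposition 1].

For $t\in T$, let $\kappa_t:=\delta_t$. For $t$ outside the convex hull of $T$, let $\kappa_t$ be the Dirac measure at the nearest point of $T$. For $t$ in a bounded gap of $T$, let $\kappa_t$ be the probability measure on the two ends of the gap with mean $t$. Put $\mu^T:=\int\kappa_t\,\mu(dt)$.

**Lemma 2.1.** *For every integrable $G$, we have $\theta(G)=\max_Th_G$ and $e_{\gamma,\mu}(G)\le e_{\gamma,\mu^T}(G)\le\theta(G)$.*

**Proof.** The continuous function $h_G$ has right derivative $F_1(G,\cdot)-F$. Hence it is nondecreasing to the left of $\min T$, nonincreasing to the right of $\max T$, and convex on each gap. The same holds for $e^{\gamma h_G}$. Therefore $e^{\gamma h_G(t)}\le\int e^{\gamma h_G}d\kappa_t$ for all $t$, which gives both assertions. $\square$

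In particular, $\Delta_\gamma^*$ and $V_\gamma^*$ may be computed over $\mathcal P([a,b])$. For $t\in[a,b]$ and $q\in[0,1]$, define
$$
B(t,q):=\max_{s\in[a,b]}\,[qs-\Phi(s)]-[qt-\Phi(t)].
$$
The maximum is the absolute Lorenz function of $Y$; see [11]. The function $B$ is continuous, nonnegative and convex in $t$. Let $Q(q):=\min\{t\in[a,b]:F(t)\ge q\}$. Since
$$
\mathrm{Prob}\{Y<Q(q)\}\le q\le\mathrm{Prob}\{Y\le Q(q)\}, \tag{4}
$$
$q$ is a subgradient of $\Phi$ at $Q(q)$, so $B(Q(q),q)=0$.

We call a nonnegative measure $\lambda$ on $[0,1]$ *admissible* if
$$
\int e^{-\gamma B(t,q)}\lambda(dq)\le1,\qquad\forall t\in[a,b].
$$

**Proposition 1.** *Let $\mu\in\mathcal P([a,b])$. Then*

*(i) $e^{-\gamma\Delta_\gamma(Y,\mu)}=\min_{q\in[0,1]}\int e^{-\gamma B(t,q)}\mu(dt)$;*

*(ii) $V_\gamma(Y,\mu)\ge-\frac1\gamma\log\int e^{-\gamma\Phi}d\mu$;*

*(iii) the infimum $\Delta^*_\gamma(Y)$ is attained, and $e^{\gamma\Delta^*_\gamma(Y)}$ is the largest total mass of an admissible measure.*

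**Proof.** Part (i). Let $s\in T$ maximize $h_G$ and let $q:=F_1(G,s)$. As $q$ is a subgradient of $F_2(G,\cdot)$ at $s$,
$$
\theta(G)-h_G(t)\le\Phi(t)-\Phi(s)-q(t-s)\le B(t,q),\qquad t\in[a,b].
$$
Conversely, given $q$, let $G$ equal $a$ with probability $q$ and $b$ otherwise. Then $h_G(t)=q(t-a)-\Phi(t)$ on $[a,b]$, so $\theta(G)-h_G=B(\cdot,q)$. Exponentiating and integrating proves (i).

Part (ii). Denote the right hand side by $\eta$. We may assume $\eta>0$. For $x\ge0$ and $q\in(0,1]$, let $G$ equal $a-x/q$ with probability $q$ and $b$ otherwise. Then
$$
h_G(t)=x+q(t-a)-\Phi(t),\qquad t\in[a,b]. \tag{5}
$$
Hence $\theta(G)\ge x$ and $e_{\gamma,\mu}(G)\le x+qD-\eta$. Take $x=\eta-qD$ and let $q\downarrow0$.

Part (iii). A zero-sum game with compact metric strategy sets and a continuous payoff has a saddle point in mixed strategies [3]. By (i),
$$
e^{-\gamma\Delta^*_\gamma(Y)}=\max_\mu\min_q\int e^{-\gamma B(t,q)}\mu(dt)=\min_{p\in\mathcal P([0,1])}\max_t\int e^{-\gamma B(t,q)}p(dq).
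$$
Rescaling $p$ gives the assertion. $\square$

## 3. Error analysis

### 3.1. The benchmark distribution as reference measure

The measure $P_0$ may put very little mass near a maximizer of $h_G$. However, $B(\cdot,q)$ can gain slope only by passing mass of $P_0$. The next lemma makes this precise and takes the place of the tail condition in [7].

**Lemma 3.1.** *Fix $q\in[0,1]$. Let $m:=\max_{t\in[a,b]}B(t,q)$ and $R(z):=P_0\{t:B(t,q)\le z\}$. Then $R>0$ on $(0,m)$, and for every nonnegative Borel function $\psi$,*
$$
\int_0^m\frac{\psi(z)}{R(z)}\,dz\le\int_a^b\psi(B(t,q))\,dt.
$$

**Proof.** Write $\varphi:=B(\cdot,q)$ and $s:=Q(q)$. The convex function $\varphi$ vanishes at $s$ and attains its maximum at $a$ or $b$.

Suppose $\varphi(b)=m$. For $t\in(s,b)$, (4) and the monotonicity of $\varphi$ on $[s,b]$ show that the right derivative satisfies
$$
\varphi'(t)=F(t)-q\le P_0([s,t])\le R(\varphi(t)).
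$$
By convexity, $\varphi'(t)>0$ whenever $\varphi(t)>0$, so $R>0$ on $(0,m)$. The substitution $z=\varphi(t)$ gives
$$
\int_0^m\frac{\psi(z)}{R(z)}dz=\int_{\{t\in(s,b):\,\varphi(t)>0\}}\psi(\varphi(t))\frac{\varphi'(t)}{R(\varphi(t))}dt\le\int_a^b\psi(\varphi(t))\,dt.
$$
If $\varphi(a)=m$, argue in the same way on $(a,s)$, where $-\varphi'(t)=q-F(t)\le P_0((t,s])\le R(\varphi(t))$. $\square$

**Theorem 3.2.** *Let $\gamma>0$ and $\eta_\gamma:=\frac1\gamma\log(1+\gamma D/4)$.*

*(i) Every benchmark with values in $[a,b]$ satisfies $V_\gamma(Y,P_0)\le\Delta_\gamma(Y,P_0)\le\eta_\gamma$.*

*(ii) Both inequalities are equalities for the benchmark given by*
$$
F(t)=\frac2{4+\gamma(b-t)}\quad(a\le t<b),\qquad F(b)=1. \tag{6}
$$

*(iii) For every $\mu\in\mathcal P(\mathbb R)$, some benchmark with values in $[a,b]$ has $\Delta_\gamma(Y,\mu)\ge\eta_\gamma$.*

**Proof.** Part (i). Fix $q$ and use the notation of Lemma 3.1. By Fubini's theorem,
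$$
W:=\int e^{-\gamma B(t,q)}P_0(dt)=e^{-\gamma m}+\int_0^m\gamma e^{-\gamma z}R(z)\,dz. \tag{7}
$$
The Cauchy–Schwarz inequality and Lemma 3.1 with $\psi\equiv1$ give
$$
1=\Big(e^{-\gamma m/2}+\int_0^m\frac\gamma2e^{-\gamma z/2}dz\Big)^2\le W\Big(1+\frac\gamma4\int_0^m\frac{dz}{R(z)}\Big)\le W\Big(1+\frac{\gamma D}4\Big).
$$
Now apply Proposition 1(i).

Part (ii). The benchmark has an atom of mass $\alpha:=2/(4+\gamma D)$ at $a$ and an atom of mass $1/2$ at $b$. Integrating (6) gives $e^{-\gamma\Phi(t)}=\alpha^2/F(t)^2$ on $[a,b)$ and $e^{-\gamma\Phi(b)}=4\alpha^2$. Thus
$$
\int e^{-\gamma\Phi}dP_0=\alpha+\alpha^2\int_\alpha^{1/2}\frac{du}{u^2}+2\alpha^2=2\alpha=e^{-\gamma\eta_\gamma}. \tag{8}
$$
Proposition 1(ii) yields $V_\gamma(Y,P_0)\ge\eta_\gamma$.

Part (iii). By the monotonicity noted in the proof of Lemma 2.1, projecting $\mu$ onto $[a,b]$ does not increase the error for any benchmark. So let $\mu\in\mathcal P([a,b])$. For the constant benchmark $Y\equiv s$, we have $B(t,1/2)=|t-s|/2$.

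Let $\omega:=\frac12(\delta_a+\delta_b)+\frac\gamma4\,ds$ on $[a,b]$; this is the weight measure of an interval from [16]. It has mass $1+\gamma D/4$, and direct integration gives $\int e^{-\gamma|t-s|/2}\omega(ds)=1$ for all $t\in[a,b]$. Integrating against $\mu$, we find an $s$ with
$$
\int e^{-\gamma|t-s|/2}\mu(dt)\le(1+\gamma D/4)^{-1}.
$$
Proposition 1(i) completes the proof. $\square$

Part (iii) shows that a measure with smaller worst-case error than $P_0$ must depend on the benchmark.

### 3.2. The best reference measure

For $A\ge0$, define the capacity $C(A)$ by
$$
\frac1{C(A)}:=\min_{p\in\mathcal P([0,1])}\iint e^{-A(u-u')^2/2}\,p(du)\,p(du'). \tag{9}
$$
The minimum exists by weak compactness.

**Lemma 3.3.** *For all $A\ge0$, $\sqrt{A/2\pi}\le C(A)\le\sqrt{A/2\pi}+2$.*

**Proof.** Since $C(0)=1$, assume $\ell:=\sqrt A>0$. After rescaling, $1/C(A)$ is the minimum of $\langle p,p\rangle$ over $\mathcal P([0,\ell])$, where
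$$
\langle p,p'\rangle:=\iint e^{-(s-s')^2/2}p(ds)p'(ds')
$$
is a positive semidefinite form. The uniform distribution has $\langle p,p\rangle\le\sqrt{2\pi}/\ell$, which gives the lower bound.

For the upper bound, let $\omega:=\frac12(\delta_0+\delta_\ell)+(2\pi)^{-1/2}ds$ on $[0,\ell]$. For $s\in[0,\ell]$,
$$
\int e^{-(s-s')^2/2}\omega(ds')=1+\chi(s)+\chi(\ell-s),\qquad
\chi(s):=\frac12e^{-s^2/2}-\frac1{\sqrt{2\pi}}\int_s^\infty e^{-u^2/2}du.
$$
We have $\chi(0)=0$, $0\le\chi\le\frac12$ on $[0,\infty)$, and $\int_0^\infty\chi\le\sqrt{2\pi}/4$. Hence $\langle p,\omega\rangle\ge1$ for every $p\in\mathcal P([0,\ell])$, and
$$
\langle\omega,\omega\rangle=1+\frac\ell{\sqrt{2\pi}}+\chi(\ell)+\frac2{\sqrt{2\pi}}\int_0^\ell\chi\le\frac\ell{\sqrt{2\pi}}+2.
$$
The inequality $1\le\langle p,\omega\rangle^2\le\langle p,p\rangle\langle\omega,\omega\rangle$ finishes the proof. $\square$

The kernel $e^{-\gamma B}$ is in general neither symmetric nor Gaussian. The main step is to show that its symmetrization dominates a Gaussian kernel in a suitable coordinate.

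**Lemma 3.4.** *If $\lambda$ is admissible and $I\subseteq[a,b]$ is an interval, then*
$$
\lambda(Q^{-1}(I))\le C\big(\gamma\,|I|\,P_0(I)\big).
$$

**Proof.** The map $Q$ is nondecreasing and carries Lebesgue measure to $P_0$. So $S:=Q^{-1}(I)$ is an interval of length $\beta:=P_0(I)$, which we may assume nonempty. Since $B(Q(q),q)=0$ for all $q$, the definition of $B$ gives
$$
B(Q(q'),q)+B(Q(q),q')=(q-q')(Q(q)-Q(q')). \tag{10}
$$
If $\beta|I|>0$, define $u:S\to[0,1]$ by
$$
u(q):=\frac12\Big(\frac{q-\inf S}\beta+\frac{Q(q)-\inf I}{|I|}\Big).
$$
The inequality $xy\le(x+y)^2/4$ yields
$$
(q-q')(Q(q)-Q(q'))\le\beta|I|\,(u(q)-u(q'))^2,\qquad q,q'\in S. \tag{11}
$$
If $\beta|I|=0$, then (11) holds with $u\equiv0$.

Apply admissibility at $t=Q(q')$ and integrate over $q'\in S$. Then average the integrand with the one obtained by exchanging $q$ and $q'$. The convexity of the exponential, (10) and (11) give
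$$
\begin{aligned}
\lambda(S)&\ge\int_S\int_Se^{-\gamma B(Q(q'),q)}\lambda(dq)\lambda(dq')\\
&\ge\int_S\int_Se^{-\gamma\beta|I|(u(q)-u(q'))^2/2}\lambda(dq)\lambda(dq')\ \ge\ \frac{\lambda(S)^2}{C(\gamma\beta|I|)}.
\end{aligned}
$$
The last step is (9) applied to the image of $\lambda|_S$ under $u$. $\square$

We can now solve the minimax problem exactly.

**Theorem 3.5.** *For every $\gamma>0$,*
$$
\max_Y\ \min_\mu\ \sup_G\ [\theta(G)-e_{\gamma,\mu}(G)]=\frac1\gamma\log C(\gamma D),
$$
*where $Y$ ranges over benchmarks with values in $[a,b]$, $\mu$ over $\mathcal P(\mathbb R)$, and $G$ over integrable outcomes.*

**Proof.** The upper bound follows from Proposition 1(iii) and Lemma 3.4 with $I=[a,b]$.

For the lower bound, translate so that $[a,b]=[0,D]$. Let $p$ attain the minimum in (9) for $A=\gamma D$, and put
$$
\Psi(t):=\frac1\gamma\log\int e^{\gamma(qt-Dq^2/2)}p(dq).
$$
This function is smooth and convex, and $\Psi'(t)$ is the mean of a probability measure on $[0,1]$. Hence there is a benchmark on $[0,D]$ with $F=\Psi'$ on $[0,D)$ and $F(D)=1$. For this benchmark, $\Phi=\Psi-\Psi(0)$ on $[0,D]$. Define
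$$
\lambda(dq):=\Big(\max_{s\in[0,D]}e^{\gamma(qs-\Psi(s)-Dq^2/2)}\Big)\,p(dq).
$$
For every $t\in[0,D]$,
$$
\int e^{-\gamma B(t,q)}\lambda(dq)=\int e^{\gamma(qt-\Psi(t)-Dq^2/2)}p(dq)=1,
$$
so $\lambda$ is admissible. Taking $s=Dq$ in the maximum shows that
$$
\frac{d\lambda}{dp}(q)\ge e^{\gamma(Dq^2/2-\Psi(Dq))}=\frac1{U(q)},\qquad U(q):=\int e^{-\gamma D(q-q')^2/2}p(dq').
$$
By Jensen's inequality,
$$
\lambda([0,1])\ge\int\frac{dp}U\ge\Big(\int U\,dp\Big)^{-1}=C(\gamma D).
$$
Proposition 1(iii) gives $\Delta_\gamma^*(Y)\ge\gamma^{-1}\log C(\gamma D)$. $\square$

### 3.3. A fixed benchmark

The benchmark just constructed depends on $\gamma$, and the outcomes attaining the error need not satisfy (2). The next theorem gives an asymptotic lower bound free of both features.

**Theorem 3.6.** *Let $Y$ take values in $[a,b]$, let $g$ be the density of the absolutely continuous part of $P_0$, and let $J:=\int_a^b\sqrt{g(t)}\,dt$. Then*
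$$
\lim_{\gamma\to\infty}\frac{e^{\gamma\Delta_\gamma^*(Y)}}{\sqrt\gamma}=\lim_{\gamma\to\infty}\frac{e^{\gamma V^*_\gamma(Y)}}{\sqrt\gamma}=\frac J{\sqrt{2\pi}}.
$$
*In particular, if $J>0$, then both $\Delta_\gamma^*(Y)$ and $V_\gamma^*(Y)$ have the expansion (3).*

**Proof.** As $V_\gamma^*\le\Delta_\gamma^*$, it suffices to bound $\Delta^*_\gamma$ from above and $V_\gamma^*$ from below.

Step 1. *Upper bound.* Partition $[a,b]$ into intervals $I_1,\dots,I_k$ of equal length, and let $g_k:=P_0(I_i)/|I_i|$ on $I_i$. By Proposition 1(iii) and Lemmas 3.3 and 3.4,
$$
e^{\gamma\Delta^*_\gamma(Y)}\le\sum_{i=1}^kC\big(\gamma|I_i|P_0(I_i)\big)\le\sqrt{\frac\gamma{2\pi}}\int_a^b\sqrt{g_k}\,dt+2k.
$$
By Lebesgue's differentiation theorem, $g_k\to g$ almost everywhere. The functions $\sqrt{g_k}$ have $L^2$ norm one and so are uniformly integrable. Hence $\int\sqrt{g_k}\to J$. Divide by $\sqrt\gamma$, let $\gamma\to\infty$, and then let $k\to\infty$. This proves the upper bound, and the whole theorem when $J=0$.

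Step 2. *A uniform integral estimate.* Let $J>0$. Since $F'=g$ almost everywhere, the theorems of Lusin and Egorov give a compact set $K\subset(\min T,\max T)$ with the following properties:

* $g|_K$ is positive and continuous;
* $(F(s+u)-F(s))/u\to g(s)$ as $u\to0$, uniformly in $s\in K$;
* $J_K:=\int_K\sqrt g$ is positive and as close to $J$ as we wish.

Let $\nu\in\mathcal P(K)$ have density $\sqrt g/J_K$. For $s\in K$, put
$$
B_s(t):=\Phi(t)-\Phi(s)-F(s)(t-s)=\int_s^t(F(u)-F(s))\,du.
$$
Fix $\epsilon\in(0,1)$. Choose $r>0$ so small that $[\min K-r,\max K+r]\subset(\min T,\max T)$ and, for $s,s'\in K$,
$$
B_s(t)\ge\tfrac12(1-\epsilon)g(s)(t-s)^2\ \text{ if }|t-s|\le r,\qquad g(s)\le(1+\epsilon)g(s')\ \text{ if }|s-s'|\le2r.
$$
By convexity, $B_s(t)\ge c:=\frac12(1-\epsilon)r^2\min_Kg>0$ whenever $|t-s|\ge r$.

Let $t\in[a,b]$. If $K\cap[t-r,t+r]$ is nonempty and $g_0$ is the minimum of $g$ on it, then $g_0\le g\le(1+\epsilon)g_0$ there. Bounding the integral over this set by a Gaussian integral, and the rest by $e^{-\gamma c}$, we obtain
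$$
\int e^{-\gamma B_s(t)}\nu(ds)\le\frac1{J_K}\sqrt{\frac{2\pi(1+\epsilon)}{\gamma(1-\epsilon)}}+e^{-\gamma c},\qquad\forall t\in[a,b]. \tag{12}
$$

Step 3. *Outcomes accepted by (2).* Define $\eta$ by $e^{\gamma\eta}=(1-\epsilon)J_K\sqrt{\gamma/2\pi}$. For large $\gamma$ we have $0<\eta<c/2$. For $s\in K$, let $G_s$ equal $s-(\Phi(s)+\eta)/F(s)$ with probability $F(s)$ and $b$ otherwise. Then
$$
h_{G_s}(t)=\max\{-\Phi(t),\ \eta-B_s(t)\}\quad\text{on }[a,b],\qquad\theta(G_s)=\eta.
$$
Let $t_0:=\min K-r$, and note that $\Phi(t_0)>0$. For $t\in[a,t_0]$ we have $h_{G_s}(t)\le0$ for all $s\in K$. For $t\in(t_0,b]$, (12) gives
$$
\int e^{\gamma h_{G_s}(t)}\nu(ds)\le e^{-\gamma\Phi(t_0)}+\sqrt{1-\epsilon^2}+e^{-\gamma c/2}.
$$
Thus, for all large $\gamma$, the integral on the left is at most one at every $t\in[a,b]$.

Integrating against any $\mu\in\mathcal P([a,b])$, we find $s\in K$ with $e_{\gamma,\mu}(G_s)\le0$. Hence $V^*_\gamma(Y)\ge\eta$, and
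$$
\liminf_{\gamma\to\infty}\gamma^{-1/2}e^{\gamma V_\gamma^*(Y)}\ge(1-\epsilon)J_K/\sqrt{2\pi}.
$$
Letting $\epsilon\to0$ and $J_K\to J$ completes the proof. $\square$

The uniform benchmark has $J=\sqrt D$. By Lemma 3.3, it attains the value in Theorem 3.5 up to $o(1/\gamma)$, both for the error and for the accepted violation.

## 4. Sample average approximation method

Let $\xi^1,\dots,\xi^N$ be a sample, labelled so that the values $t^i:=Y(\xi^i)$ are nondecreasing. For a probability vector $w$, put
$$
h^N(x,t):=\frac1N\sum_{k=1}^N\big[(t-G(x,\xi^k))_+-(t-t^k)_+\big],\qquad
e^N_{\gamma,w}(x):=\frac1\gamma\log\sum_{i=1}^Nw_ie^{\gamma h^N(x,t^i)}.
$$
Let $\Delta_\gamma^N(w)$ be the supremum of $\max_th^N(x,t)-e^N_{\gamma,w}(x)$ over all outcome vectors $(G(x,\xi^k))_k\in\mathbb R^N$.

The scheme of [7] uses the equal weights $\bar w_i=1/N$. When $D_N:=t^N-t^1>0$, we propose instead
$$
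\hat w_i:=\frac1{2N}+\frac{t^{i+1}-t^{i-1}}{4D_N},\qquad t^0:=t^1,\quad t^{N+1}:=t^N.
$$
These weights depend on neither $x$ nor $\gamma$.

**Theorem 4.1.** *(i) For every sample with $D_N>0$, $\Delta^N_\gamma(\bar w)\le\frac1\gamma\log(1+\gamma D_N/4)$.*

*(ii) For every sample with $\gamma D_N\ge4$, $\Delta^N_\gamma(\hat w)\le\frac1{2\gamma}\log(\gamma D_N)$.*

*(iii) For independent and identically distributed samples and fixed $\gamma$, with probability one,*
$$
\Delta^N_\gamma(\bar w)\to\Delta_\gamma(Y,P_0),\qquad\inf_w\Delta_\gamma^N(w)\to\Delta^*_\gamma(Y).
$$

**Proof.** Let $Y_N$ have the empirical distribution $P_N$ of the $t^i$, and let $\mu_w:=\sum_iw_i\delta_{t^i}$. Then $\Delta^N_\gamma(w)\le\Delta_\gamma(Y_N,\mu_w)$, so (i) follows from Theorem 3.2(i).

Part (ii). Form $B$, $R$ and $m$ for $Y_N$ on $[t^1,t^N]$. Let $\mu$ be the average of $P_N$ and the uniform distribution on this interval. Use (7) and Lemma 3.1 with $\psi(z)=e^{-\gamma z}$. For every $q$,
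$$
\begin{aligned}
2\int e^{-\gamma B(t,q)}\mu(dt)&\ge e^{-\gamma m}+\int_0^me^{-\gamma z}\Big(\gamma R(z)+\frac1{D_NR(z)}\Big)dz\\
&\ge e^{-\gamma m}+\frac{2(1-e^{-\gamma m})}{\sqrt{\gamma D_N}}\ \ge\ \frac2{\sqrt{\gamma D_N}}.
\end{aligned}
$$
Moving $\mu$ onto the support of $Y_N$ as in Lemma 2.1 produces exactly $\mu_{\hat w}$. That lemma and Proposition 1(i) give (ii).

Part (iii). Let $B_N$ be the function $B$ formed for $Y_N$ on $[a,b]$. The two-point outcomes in the proof of Proposition 1(i) can be realized on the sample whenever $Nq$ is an integer. Since $B_N(t,\cdot)$ is Lipschitz with modulus $D$,
$$
0\le\Delta_\gamma(Y_N,\mu_w)-\Delta_\gamma^N(w)\le D/N.
$$
By the Glivenko–Cantelli theorem, with probability one $P_N\to P_0$ weakly and $B_N\to B$ uniformly. By Proposition 1(i), $\Delta_\gamma(Y_N,\cdot)$ then converges uniformly on $\mathcal P([a,b])$ to the weakly continuous function $\Delta_\gamma(Y,\cdot)$. This gives the first limit. The second follows because $\inf_w\Delta_\gamma(Y_N,\mu_w)=\Delta_\gamma^*(Y_N)$ by Lemma 2.1. $\square$

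By (iii) and Theorems 3.2 and 3.5, the best bounds that depend only on $\gamma$ and $D$ are $\gamma^{-1}\log(1+\gamma D/4)$ for equal weights and $\gamma^{-1}\log C(\gamma D)$ for optimal weights. For $\gamma D\ge4$, the bound $(2\gamma)^{-1}\log(\gamma D)$ exceeds the latter by at most $(2\gamma)^{-1}\log2\pi$.

Part (i) also shows that the stopping test of [7, Algorithm 1] with tolerance $\epsilon$ is passed once $\gamma^{-1}\log(1+\gamma D/4)\le\epsilon$, whatever the sample and its size.

## 5. Examples

Table 1 evaluates the formulae above for $D=1$, over the range of $\gamma$ reported in [7].

| $\gamma$ | Measure $P_0$ (exact value) | Weights $\hat w$ (upper bound) | Best measure (enclosure) |
|---|---|---|---|
| 100 | 3.26 | 2.31 | [1.38, 1.80] |
| 1600 | 5.99 | 3.69 | [2.76, 2.89] |
| 25600 | 8.76 | 5.08 | [4.15, 4.19] |

Table 1. Worst-case error multiplied by $\gamma$, to two decimals.

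We turn to optimal values. Let $v^*$ be the optimal value of (1), assumed finite, and let $v(\gamma)$ be the optimal value under constraint (2) with $\mu=P_0$. In [7, Theorem 3.2], $v^*-v(\gamma)$ is bounded by a multiple of the gap under the Slater condition $\max_Th_G<0$ for some decision. When $T$ is the support of $Y$, this condition cannot hold, because $h_G(\min T)=F_2(G,\min T)\ge0$.

A substitute is the exact penalty condition
$$
v^*\le\mathbb E[f(x,\xi)]+\rho\,\theta(G(x,\xi)),\qquad\forall x\in X, \tag{13}
$$
for some $\rho\ge0$. Under (13), Theorem 3.2(i) immediately gives
$$
0\le v^*-v(\gamma)\le\frac\rho\gamma\log\Big(1+\frac{\gamma D}4\Big). \tag{14}
$$

**Example 1.** The bound (14) cannot be lowered, even for one decision variable and data linear in $x$. Let $Y$ be given by (6), and let $\zeta$ be an independent Bernoulli variable with mean $q\in(0,F(a)]$. Take
$$
\xi=(Y,\zeta),\quad X=[0,D],\quad f(x,\xi)=-x,\quad G(x,\xi)=\zeta(a-x/q)+(1-\zeta)b.
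$$
Since $\Phi(t)\ge q(t-a)$, (5) gives $\theta(G(x,\xi))=x$. So $v^*=0$ and (13) holds with $\rho=1$. By (5) and (8), $x=\eta_\gamma-qD$ lies in $X$ and satisfies (2) for small $q$. Hence $v^*-v(\gamma)\to\eta_\gamma$ as $q\downarrow0$.

**Example 2.** Let $\xi$ be uniform on $[0,1]$, and take $Y=\xi$, $X=[-1,1]$, $f(x,\xi)=-x$ and $G(x,\xi)=2\xi-x$. For $x,t\in[0,1]$,
$$
h_{G(x,\xi)}(t)=\frac{x^2}2-\frac{(t-x)^2}4.
$$
Thus $v^*=0$. We draw two conclusions from $\int_{\mathbb R}e^{-\gamma u^2/4}du=\sqrt{4\pi/\gamma}$.

First, let $\mu$ be any reference measure; by Lemma 2.1 we may take it on $[0,1]$. Averaging $\int e^{-\gamma(t-x)^2/4}\mu(dt)$ over $x\in[0,1]$ gives
$$
\sup_{x\in X}\,[\theta(G(x,\xi))-e_{\gamma,\mu}(G(x,\xi))]\ge\frac1{2\gamma}\log\frac\gamma{4\pi}.
$$
So the term $(2\gamma)^{-1}\log\gamma$ is unavoidable in one fixed program, even if $\mu$ is tailored to it.

Second, for $\mu=P_0$ and $\gamma>4\pi$, the point $x=\sqrt{\gamma^{-1}\log(\gamma/4\pi)}$ satisfies (2). Therefore
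$$
v^*-v(\gamma)\ge\sqrt{\gamma^{-1}\log(\gamma/4\pi)}.
$$
Without (13), the error in the optimal value need not be bounded by a multiple of the gap. This happens here even though $x=-1$ beats the benchmark by at least one in every scenario.

**Example 3.** Let $Y$ be the equally weighted portfolio of $n$ independent returns, each uniform on $[0,1]$. For $0\le t\le1/n$, we have $F(t)=(nt)^n/n!$ and $\Phi(t)=n^nt^{n+1}/(n+1)!$. It follows that $\int e^{-\gamma\Phi}dP_0=O(\gamma^{-n/(n+1)})$. For fixed $n$, Proposition 1(ii) and Theorem 3.6 give
$$
V_\gamma(Y,P_0)\ge\frac n{n+1}\,\frac{\log\gamma}\gamma-O(1/\gamma),\qquad V^*_\gamma(Y)=\frac12\,\frac{\log\gamma}\gamma+O(1/\gamma).
$$
As always, the suprema are over all integrable outcomes. For a benchmark of ten such assets, the choice $\mu=P_0$ therefore loses an asymptotic factor of at least $20/11$ against the best reference measure.

## REFERENCES

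[1] E. Anderson, H. Xu and D. Zhang, Confidence levels for CVaR risk measures and minimax limits, manuscript, Optimization Online, 2014.

[2] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM Journal on Optimization*, 14 (2003), 548–566.

[3] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proceedings of the American Mathematical Society*, 3 (1952), 170–174.

[4] T. Le, Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization, arXiv:2506.04948.

[5] T. Leinster and M. W. Meckes, Maximizing diversity in biology and beyond, *Entropy*, 18 (2016), article 88.

[6] G. H. Lin, M. Xu and J. J. Ye, On solving simple bilevel programs with a nonconvex lower level program, *Mathematical Programming*, 144 (2014), 277–305.

[7] Y. Liu, H. Sun and H. Xu, An approximation scheme for stochastic programs with second order dominance constraints, *Numerical Algebra, Control and Optimization*, 6 (2016), 473–490.

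[8] Y. Liu and H. Xu, Entropic approximation for mathematical programs with robust equilibrium constraints, *SIAM Journal on Optimization*, 24 (2014), 933–958.

[9] D. E. McClure and R. A. Vitale, Polygonal approximation of plane convex bodies, *Journal of Mathematical Analysis and Applications*, 51 (1975), 326–358.

[10] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal*, 29 (1962), 341–346.

[11] W. Ogryczak and A. Ruszczyński, Dual stochastic dominance and related mean-risk models, *SIAM Journal on Optimization*, 13 (2002), 60–78.

[12] J. Rissanen, Fisher information and stochastic complexity, *IEEE Transactions on Information Theory*, 42 (1996), 40–47.

[13] T. Samakhoana and B. Grimmer, An elementary proof of the near optimality of LogSumExp smoothing, arXiv:2512.10825.

[14] Yu. M. Shtarkov, Universal sequential coding of single messages, *Problems of Information Transmission*, 23 (1987), 175–186.

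[15] J. Takeuchi and A. R. Barron, Asymptotically minimax regret by Bayes mixtures, arXiv:2406.17929.

[16] S. Willerton, On the magnitude of spheres, surfaces and other homogeneous spaces, *Geometriae Dedicata*, 168 (2014), 291–310.
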